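# Lower Bounds for Bilevel Master Problems with Identical KKT Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The column-and-constraint generation method of Zeng and An solves a bilevel mixed integer program through master problems containing $l$ copies of one KKT system, which differ only in their right-hand sides. Its authors propose to accelerate the method by exploiting this structure. We bound what can be gained in the worst case when the lower level has a fixed number $d\ge4$ of linking constraints and a fixed continuous part with a bounded dual. Plain enumeration splits the region defined by the blocks into $O(l^d)$ convex pieces. We construct a lower level for which $\Omega(l^{d-1})$ pieces are necessary. Under the Strong Exponential Time Hypothesis, no algorithm solves its master problems in time $l^{d-2-\epsilon}$ times a polynomial in the instance size, even with continuous upper-level variables.

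For pure integer lower levels, the answer depends on how violations are penalized. With one artificial variable per constraint, as Zeng and An use, both exponents are at least $d-(2+o(1))d/\log_2d$, the time bound being under the same hypothesis. With one shared artificial variable, $O(l^{\lceil d/2\rceil})$ pieces suffice. As a by-product, the $L_1$ Voronoi diagram of $n$ points in $\mathbb R^8$ can have $\Omega(n^5)$ faces.

**Key words:** bilevel optimization, column-and-constraint generation, master problem, lower bounds, Voronoi diagrams

## 1 Introduction

In a bilevel mixed integer program, a leader chooses $x$ and a follower answers with an optimal solution of a mixed integer program that depends on $x$. The optimistic model is

$$
\begin{aligned}
\textbf{BiMIP}:\quad \min\ & fx+gy+hz\\
\text{s.t. }& x\in X,\\
&(y,z)\in\arg\max\{wy+vz:\ Py+Nz\le R-Kx,\ y\ge0,\ z\in Z\}.
\end{aligned}\tag{1}
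$$

All data are rational. The set $X$ is given by linear constraints and possibly integrality requirements. The set $Z$ consists of the integer vectors that satisfy the lower-level constraints involving $z$ alone. We call the remaining $d$ rows, displayed in (1), the *linking constraints*.

Zeng and An [19] replace the follower's problem by one block of Karush–Kuhn–Tucker (KKT) conditions for each $z\in Z$. They generate these blocks one at a time and prove that $O(|Z|)$ iterations suffice. They identify the growing master problem as a bottleneck. In their Sections 5.1 and 7, they call for customized algorithms that use its block structure.

This is a plausible direction, because all blocks have the same matrices. Each block excludes a translate of a single cone, and unions of translates can be much simpler than unions of unrelated polyhedra. For orthants, the exponent of their complexity is roughly halved.

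In this paper we show that the saving can disappear almost completely. Fix $d$, $P$ and $w$, and assume that the dual of the follower's linear program has a nonempty bounded feasible set. We measure a master with $l$ blocks in two ways: by the number of convex pieces needed to describe its block constraints, and by the time needed to solve it. Table 1 gives the worst-case exponents of $l$.

**Table 1.** Exponents of $l$ for fixed $d\ge5$. Times omit a factor polynomial in the instance size. They refer to the zero-sum master (3) below with continuous $x$. Lower bounds on time assume the Strong Exponential Time Hypothesis (SETH).

| Lower level | Convex pieces | Time |
|---|---|---|
| Worst choice of $(P,w)$ | $d-1$ to $d$ | $d-2$ to $d+1$ |
| Pure integer, one artificial variable per row | $d-\frac{(2+o(1))d}{\log_2d}$ to $d$ | $d-\frac{(2+o(1))d}{\log_2d}$ to $d+1$ |
| Pure integer, one shared artificial variable | $\lceil d/2\rceil$ | $\lceil d/2\rceil-1$ to $\lceil d/2\rceil+1$ |

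Under SETH, the first row says that enumeration is optimal up to an additive constant in the exponent. The other two rows say that, for large $d$, the penalty of [19, Section 4.2] nearly squares the worst-case cost of a master problem, compared with an equally simple alternative. In the interdiction model, this effect occurs during actual runs and persists for large penalty constants.

Section 2 reviews earlier work, and Section 3 proves the upper bounds. Section 4 introduces a parameter of the dual polytope, which Section 5 converts into lower bounds. Section 6 treats Voronoi diagrams, and Section 7 concludes.

## 2 Existing Results on Bilevel MIP and Unions of Translates

The complexity of bilevel integer programs is usually classified by the numbers of variables and constraints. Köppe, Queyranne and Ryan [12] give polynomial algorithms in fixed total dimension. Sugishita and Carvalho [17] remove their boundedness assumption in the integer case and classify several other restrictions. These results do not determine how the running time depends on the number of follower responses.

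The description of a mixed integer value function by translates of one cone is developed by Ralphs and Hassanzadeh [16]. When the cone is simplicial, the master is a search outside a union of orthants. This situation is well understood in computational geometry [5, 10] and in multiobjective optimization [11]. The hardness of covering by boxes in high dimension [7] already suggests that the exponent of $l$ must grow with $d$. However, simplicial cones cannot produce an exponent much above $d/2$.

For a general cone, the master is related to a Voronoi diagram under a polyhedral distance function. Boissonnat, Sharir, Tagansky and Yvinec [5] prove the bound $\Theta(n^{\lceil d/2\rceil})$ for $n$ points under simplicial and $L_\infty$ distances. They also prove $\Theta(n^2)$ for $L_1$ in $\mathbb R^3$. The quadratic bound holds for every fixed polyhedral distance in $\mathbb R^3$ [8]. Larger exponents are known for sites that are not points [2], and for unit balls of unbounded complexity [3]. For point sites and a fixed polytope, we know of no earlier exponent above $\lceil d/2\rceil$ in general position.

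Our proofs borrow several ideas. The doubling step in Theorem 3 resembles constructions for coin weighing [6, 14], where the quantity $2d/\log_2d$ also appears. Splitting Boolean variables into groups is standard in reductions from satisfiability [15]. Enforcing consistency through the sum of a convex function is a Behrend-type argument, as in [1]. The repeated folding of an interval comes from [4, 18].

## 3 A Revisit of the Master Problem

Throughout, we assume that the *dual polytope*

$$Q=\{\pi\in\mathbb R^d_+:\ P^t\pi\ge w^t\}$$

is nonempty and bounded. The follower's linear program then has a finite optimum for every right-hand side, so the relatively complete response property of [19] holds. Conversely, every nonempty rational polytope in $\mathbb R_+^d$ arises in this way, with one column of $P$ for each defining inequality.

We regard $Q$ as fixed, and all hidden constants and polynomials may depend on it. Let $L$ be the encoding length of the instance plus the largest encoding length of a generated response.

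Given responses $z^1,\dots,z^l$, define the affine functions $c_j(\pi)=vz^j+\pi^t(R-Nz^j)$. By duality, the best value that the follower can obtain with $z^j$ is

$$\psi_j(x)=\min_{\pi\in Q}\{c_j(\pi)-\pi^tKx\}.$$

The master problem of [19] contains a copy $(y^0,z^0)$ of the follower's variables. Its $j$th KKT block can be satisfied exactly when $wy^0+vz^0\ge\psi_j(x)$. The master is therefore the high point problem, which omits follower optimality, with the added condition $(Kx,\,wy^0+vz^0)\in E$, where

$$E=\Big\{(\tau,\eta)\in\mathbb R^{d+1}:\ \eta\ge\min_{\pi\in Q}\{c_j(\pi)-\pi^t\tau\},\ \ j=1,\dots,l\Big\}.\tag{2}$$

The *number of convex pieces* is the least number of convex sets whose union is $E$.

When $(g,h)=(w,v)$, the master has the same value as the *zero-sum master*

$$\min_{x\in X}\Phi(x),\qquad \Phi=\max_j\Phi_j,\qquad \Phi_j(x)=fx+\psi_j(x).\tag{3}$$

For $f=0$, this is the interdiction master of [19, Corollary 7]. We prove the lower bounds for (3).

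We specify blocks by their functions $c_j$. Any rational affine functions can be realized by letting $z^j$ hold the binary digits of their coefficients over a common denominator, with one coordinate fixed to 1 for offsets. Bounded upper-level variables can be made nonnegative by translation.

**Example 1.** Suppose that the follower has no continuous variables. The extended formulation of [19, equation (24)] adds an artificial variable with cost $M$ to each row. Taking these variables as $y$ gives the cube $Q=[0,M]^d$. Adding one artificial variable shared by all rows gives the simplex $Q=\{\pi\ge0:\sum_i\pi_i\le M\}$.

The first model charges the total violation, and the second charges the largest violation. These charges differ by a factor of at most $d$. Hence, if $M$ is an exact penalty for the first model, $dM$ is exact for the second. □

The following upper bounds use standard techniques.

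**Proposition 1.** *Suppose that $Q$ has $D\ge2$ vertices, and let $e=\min\{d,\lfloor D/2\rfloor\}$. Then $E$ is a union of $O(l^e)$ polyhedra, each given by $O(1)$ inequalities. They can be listed in time $l^{e+1}\mathrm{poly}(L)$. If the number of integer upper-level variables is bounded, (3) can be solved within the same time bound.*

*Proof.* For the exponent $d$, consider the hyperplanes

$$c_j(\pi)-\pi^t\tau=c_j(\pi')-\pi'^{\,t}\tau,$$

where $j\le l$ and $\pi,\pi'$ are distinct vertices of $Q$. There are $O(l)$ of them, in $O(1)$ directions. They divide $\mathbb R^d$ into $O(l^d)$ closed cells, each with $O(1)$ facets.

On each cell, every block has a fixed minimizing vertex and becomes one linear inequality. For each vertex we keep only the strongest such inequality. Inserting the hyperplanes one at a time and then scanning the blocks for each cell takes time $l^{d+1}\mathrm{poly}(L)$.

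For the exponent $\lfloor D/2\rfloor$, let $\pi^1,\dots,\pi^D$ be the vertices. Put $\xi_i=\eta+(\pi^i)^t\tau$ and $\beta^j_i=c_j(\pi^i)$. Then $(\tau,\eta)\in E$ exactly when no $\beta^j$ exceeds $\xi$ in every coordinate.

Replace the numbers $\beta^j_i$ in each coordinate by their ranks, breaking ties arbitrarily. Replace $\xi_i$ by the number of indices $j$ with $\beta_i^j\le\xi_i$. This preserves the condition. Thus $E$ is a union of polyhedra, each with at most $D$ inequalities, indexed by the minimal vectors in $\{0,\dots,l\}^D$ that no rank vector exceeds in every coordinate. These vectors correspond to maximal empty orthants. A set of $l$ points in $\mathbb R^D$ with distinct coordinates has $O(l^{\lfloor D/2\rfloor})$ such orthants [10]; see also [11].

To list the minimal vectors, insert the rank vectors one at a time. Replace each current vector that the new one exceeds in every coordinate by $D$ candidates. Each candidate raises one coordinate to that of the new rank vector. A candidate is minimal exactly when, for each positive coordinate, the rank vector attaining that coordinate exceeds the candidate in all the others. This test takes $O(1)$ comparisons, so an insertion takes $O(l^{\lfloor D/2\rfloor})$ operations.

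Finally, optimize over each polyhedron by linear programming or by Lenstra's algorithm [13]. □

## 4 Slicing Depth of the Dual Polytope

### 4.1 Definition and a Polytope of Large Depth

A *slicing sequence* of a polytope $Q$ consists of edges $e_1,\dots,e_\kappa$ of $Q$ and affine functions $\varphi_1,\dots,\varphi_\kappa$ such that, for every $r$:

1. $\varphi_r$ is positive at one endpoint of $e_r$ and negative at the other;
2. $\varphi_r$ vanishes on $e_i$ for every $i>r$.

The *slicing depth* $\kappa(Q)$ is the largest length of such a sequence. It is invariant under invertible affine maps. If $Q$ is rational, the functions can be chosen rational, because the conditions are rational linear equations and strict inequalities in their coefficients.

**Proposition 2.** *A $d$-dimensional simplex has slicing depth $\lceil d/2\rceil$. For each $d\ge3$, there is a rational $d$-dimensional polytope with $2(d-1)$ vertices and slicing depth $d-1$.*

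*Proof.* Edges in a slicing sequence share no vertex, so the depth is at most half the number of vertices. For a simplex, pair up the vertices. Let $\varphi_r$ be the difference of the two barycentric coordinates of the $r$th pair.

For the second claim, write points of $\mathbb R^d$ as $(\pi_1,\dots,\pi_{d-3}\mid\pi_{d-2},\pi_{d-1},\pi_d)$. Let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^{d-3}$. Define segments by their endpoints:

$$
\begin{aligned}
e_i&:\ (\pm\mathbf 1_i\mid i,\ i^2-3,\ 0),\qquad 1\le i\le d-3,\\
e_{d-2}&:\ (0\mid\pm1,\ 0,\ 1),\\
e_{d-1}&:\ (0\mid0,\ \pm1,\ -1).
\end{aligned}
$$

Their convex hull $Q$ is $d$-dimensional. The coordinate $\pi_d$ is maximized exactly on $e_{d-2}$ and minimized exactly on $e_{d-1}$.

For $i,j\le d-3$, the function $2i\pi_{d-2}-\pi_{d-1}$ equals $i^2+3-(i-j)^2$ on $e_j$. On the last two segments it is at most $2i<i^2+3$. It is therefore maximized exactly on $e_i$. All the segments are thus edges of $Q$, and the functions $\varphi_r(\pi)=\pi_r$ make them a slicing sequence. □

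After a translation into $\mathbb R_+^d$, this polytope is the dual polytope of a lower level with $d$ linking constraints.

### 4.2 The Cube of the Extended Formulation

**Theorem 3.** *If $d=(s+2)2^{s-1}$ for an integer $s\ge1$, the $d$-dimensional cube has slicing depth at least $s2^{s-1}+1$. As $d\to\infty$,*

$$\kappa([0,1]^d)=d-(2+o(1))\frac d{\log_2d}.$$

*Proof. Construction.* Define a *$(c,k)$-system* to consist of points $p_1,\dots,p_k\in\{\pm1\}^c$, all with first coordinate 1, and linear forms $B_1,\dots,B_k$ satisfying

$$B_r(p_r)=0,\qquad B_r(p_i)\in\{\pm1\}\quad(i>r).\tag{4}$$

The point $1$ with the zero form is a $(1,1)$-system.

From a $(c,k)$-system we construct a $(2c,\,2k+c-1)$-system. For $(a,a')\in\mathbb R^c\times\mathbb R^c$, write $a^+=(a+a')/2$ and $a^-=(a-a')/2$. Take the following three groups, in this order.

| Group | Point | Form |
|---|---|---|
| I: $1\le r<c$ | $a$ is all ones; $a'$ is $1$ in positions $1,\dots,r$ and $-1$ afterwards | $a^+_{r+1}+a^-_r$ |
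| II: $1\le r\le k$ | $(p_r,p_r)$ | $B_r(a^+)+a^-_1$ |
| III: $1\le r\le k$ | $(p_r,-p_r)$ | $B_r(a^-)$ |

A form of group I equals 0 at its own point and 1 at later points of that group. At a point of group II or III, one of $a^+,a^-$ is zero and the other is a sign vector, so the form equals $\pm1$.

A form of group II satisfies (4) within its group and equals 1 on group III. The forms of group III also satisfy (4). By induction, there is a $(2^s,\,s2^{s-1}+1)$-system for every $s$.

Given a $(c,k)$-system, consider the cube $[-1,1]^{k+c-1}$ with coordinates $(\pi_1,\dots,\pi_k,b)$. Let $e_i$ be the edge on which $\pi_i$ is free and

$$(1,b)=p_i,\qquad \pi_r=B_r(p_i)\ \ (r<i),\qquad \pi_r=1\ \ (i<r\le k).$$

By (4), these edges and the functions $\varphi_r=\pi_r-B_r(1,b)$ form a slicing sequence. This proves the first claim.

*Other dimensions.* Take slicing sequences $(e_i)$ of $Q$ and $(e'_i)$ of $Q'$, of lengths $\kappa$ and $\kappa'$. Let $q$ be an endpoint of $e_\kappa$, and let $q'$ be any vertex of $Q'$. The edges $e_i\times\{q'\}$ with $i<\kappa$, followed by all edges $\{q\}\times e_i'$, form a slicing sequence of $Q\times Q'$ with the original functions. Hence $\kappa(\cdot)-1$ is superadditive under products.

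Choose $s=\lfloor\log_2(d/\log_2^3d)\rfloor$ and put $d_s=(s+2)2^{s-1}=O(d/\log^2d)$. Using $\lfloor d/d_s\rfloor$ factors of dimension $d_s$ gives

$$\kappa([0,1]^d)\ge(d-d_s)\frac s{s+2}=d-(2+o(1))\frac d{\log_2d}.$$

*Upper bound.* Consider any slicing sequence of $[0,1]^d$, of length $\kappa$. The function $\varphi_r$ varies along $e_r$ and is constant along later edges, so the edges have distinct directions. We may assume that $e_i$ is parallel to coordinate $i$. Let $c=d-\kappa+1$, and let $q_i\in\{0,1\}^c$ consist of a 1 followed by the last $d-\kappa$ coordinates of $e_i$.

The function $\varphi_r$ involves $\pi_r$ but none of $\pi_{r+1},\dots,\pi_\kappa$. The equations $\varphi_1=\dots=\varphi_r=0$ therefore express $\pi_r$ as a linear form in $(1,\pi_{\kappa+1},\dots,\pi_d)$. These equations hold on every later edge and at an interior point of $e_r$. The form is thus integral at $q_{r+1},\dots,q_\kappa$ and lies strictly between 0 and 1 at $q_r$. Consequently, $q_r$ is outside the lattice $\Gamma_{r+1}$ generated by $q_{r+1},\dots,q_\kappa$.

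Add the vectors in the order $q_\kappa,\dots,q_1$. At most $c$ of them raise the rank; let $\Gamma$ be the lattice that these generate.

Any other $q_r$ lies outside $\Gamma+\Gamma_{r+1}$. Indeed, $q_r$ lies in the span of $\Gamma_{r+1}$, and the rank-raising vectors of smaller index are independent modulo that span. They would have coefficient zero in any representation of $q_r$, which would put $q_r$ in $\Gamma_{r+1}$.

Each such $q_r$ therefore at least doubles the index of $\Gamma$ in $\Gamma+\Gamma_{r+1}$. The final index is at most the absolute value of a nonzero maximal minor of the basis of $\Gamma$. By Hadamard's inequality, this is at most $c^{c/2}$. Hence $\kappa\le c+\frac c2\log_2c$. It follows that $d\le c(2+\frac12\log_2d)$, and so $c\ge(2-o(1))d/\log_2d$. □

**Example 2.** For $s=2$, the construction gives five edges of $[-1,1]^8$, whereas the 8-dimensional simplex has depth four. A star marks the free coordinate.

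| $r$ | $e_r$ | $\varphi_r$ |
|---|---|---|
| 1 | $(*,+,+,+,+,+,+,-)$ | $\pi_1-(1+\pi_6-\pi_7+\pi_8)/2$ |
| 2 | $(+,*,+,+,+,+,+,+)$ | $\pi_2-(3-\pi_6-\pi_7-\pi_8)/4$ |
| 3 | $(-,+,*,+,+,-,+,-)$ | $\pi_3-(1-\pi_7)/2$ |
| 4 | $(+,+,+,*,+,+,-,-)$ | $\pi_4-(1-\pi_6-\pi_7+\pi_8)/4$ |
| 5 | $(+,+,+,+,*,-,-,+)$ | $\pi_5$ |

□

## 5 Lower Bounds for the Master Problem

### 5.1 From Slicing Sequences to Convex Pieces

A slicing sequence of length $\kappa$ lets the blocks confine $\kappa$ continuous variables, to any desired accuracy, to arbitrary finite lists.

**Proposition 4.** *Let $\kappa=\kappa(Q)$, and let $T$ and $1/\gamma$ be positive integers. Let $S_1,\dots,S_\kappa\subseteq[-T,T]$ be nonempty sets of multiples of $\gamma$. There are $K$ and $f$, acting on upper-level variables $t\in[-T,T]^\kappa$, and $\sum_i(|S_i|+1)$ blocks such that:*

1. *if $t_i\in S_i$ for all $i$, then $\Phi(t)<0$;*
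2. *if $\Phi(t)\le0$, then every $t_i$ is within $2\gamma$ of $S_i$.*

*The data have a common denominator and entries of length polynomial in $\log(2T/\gamma)$. Each block is computable in polynomial time from at most two consecutive list entries.*

*Proof.* Fix a rational slicing sequence. Let $\pi_i^+$ and $\pi_i^-$ be the endpoints of $e_i$ at which $\varphi_i$ is positive and negative, respectively. For a small rational $\mu\in(0,1)$, define $f$ and $K$ by the identity

$$ft-\pi^tKt=\sum_{r=1}^\kappa\mu^rt_r\varphi_r(\pi).\tag{5}$$

This is possible because the right side is linear in $t$ and affine in $\pi$.

At $\pi_i^\pm$, the terms with $r<i$ vanish. The right side of (5) is then

$$\mu^i\varphi_i(\pi_i^\pm)\big(t_i+\rho_i^\pm(t)\big),$$

where $|\rho_i^\pm(t)|=O(\mu T)$. Choose $\mu$ so that $|\rho_i^\pm(t)|<\gamma$ throughout the box.

Add the two points $\pm(T+3)$ to $S_i$. For every pair $s<s'$ of consecutive points, create a block whose function $c$ satisfies

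$$c(\pi_i^+)=-\mu^i\varphi_i(\pi_i^+)(s+\gamma),\qquad c(\pi_i^-)=-\mu^i\varphi_i(\pi_i^-)(s'-\gamma).$$

Since $e_i$ is an edge, some affine function $H_i$ vanishes on $e_i$ and is positive at all other vertices of $Q$. Add a large multiple of $H_i$ to $c$, so that $c(\pi)+ft-\pi^tKt>0$ at these other vertices for every $t$ in the box.

The function $\Phi_j(t)$ of this block is the minimum of that expression over all vertices. It therefore has the same sign as

$$\min\big\{t_i-s-\gamma+\rho_i^+(t),\ \ s'-\gamma-t_i-\rho_i^-(t)\big\}.$$

Consequently,

$$\Phi_j(t)<0\ \text{ if } t_i\notin(s,s'),\qquad \Phi_j(t)>0\ \text{ if } s+2\gamma\le t_i\le s'-2\gamma.\tag{6}$$

Both claims follow from (6). Because $Q$ is fixed, $1/\mu$ and the multiple of $H_i$ can be chosen as integers polynomially bounded in $T/\gamma$. This gives the statement on encoding lengths. □

**Theorem 5.** *Let $\kappa=\kappa(Q)$. For every $n\ge1$, there is a master with dual polytope $Q$ and $l=\kappa(n+1)$ blocks that has at least $n^\kappa$ convex pieces.*

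*Proof.* Apply Proposition 4 with $S_i=\{1,\dots,n\}$, $T=n$ and $\gamma=1/8$. The point $(Kt,-ft)$ belongs to $E$ exactly when $\Phi(t)\le0$. This holds for all $t\in\{1,\dots,n\}^\kappa$.

The segment between two different grid points contains a point with a coordinate in $\frac12+\mathbb Z$, where $\Phi>0$. No convex subset of $E$ can therefore contain the images of two different grid points. □

### 5.2 Computational Complexity

An algorithm need not enumerate convex pieces, so Theorem 5 does not by itself bound its running time. For that we use SETH [9]. It implies that, for every $\epsilon>0$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $2^{(1-\epsilon)n}$ times a polynomial in the formula length.

**Theorem 6.** *Assume SETH. Let $\kappa=\kappa(Q)\ge3$ and $\epsilon>0$. No algorithm solves the zero-sum master with dual polytope $Q$ and continuous upper-level variables in time*

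$$l^{\kappa-1-\epsilon}\,\mathrm{poly}(L).$$

*The same holds for* **BiMIP** *itself, with $|Z|$ in place of $l$, even if $Z$ is also supplied as a list.*

*Proof.* Put $k=\kappa-1\ge2$. Take a formula with $n=km$ variables, padding if necessary, and split the variables into $k$ groups of size $m$. We may assume that clauses are nonempty and have no repeated literals.

*Encoding one group.* For $\sigma\in\{\pm1\}^m$, define integers by

$$u^\sigma_m=0,\qquad u^\sigma_{p-1}=\sigma_p\,(u^\sigma_p+2^{m-p}),\quad p=m,\dots,1.$$

Downward induction gives $|u_p^\sigma|\le2^{m-p}-1$, and hence $|u^\sigma_{p-1}|=u^\sigma_p+2^{m-p}\ge1$. This equation recovers $\sigma$ from $u_0^\sigma$. The $2^m$ values $u_0^\sigma$ are therefore exactly the odd integers in $[-2^m,2^m]$.

Relax the equations to obtain the polytope

$$U=\{u\in[-2^m,2^m]^{m+1}:\ |u_{p-1}|\le u_p+2^{m-p},\ \ p=1,\dots,m\}.$$

Let $W(u)=\sum_{p=1}^m2^{m-p}u_p$, so that $|W|\le4^m$ on $U$. We claim that, for all $u\in U$ and all $\sigma$,

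$$\|u-u^\sigma\|_\infty\le W(u)-W(u^\sigma)+2^m|u_0-u_0^\sigma|.\tag{7}$$

Write $\Delta_p=u_p-u_p^\sigma$ and $s_p=u_p+2^{m-p}-|u_{p-1}|\ge0$. Then $\Delta_p=s_p+|u_{p-1}|-|u^\sigma_{p-1}|$. By induction,

$$|\Delta_p|\le|\Delta_0|+\sum_{q\le p}s_q,\qquad \Delta_p\ge s_p-|\Delta_0|-\sum_{q<p}s_q.$$

Multiply the second inequality by $2^{m-p}$ and sum over $p$. Each weight exceeds the sum of the later weights by 1, so

$$W(u)-W(u^\sigma)\ge\sum_ps_p-(2^m-1)|\Delta_0|.$$

Together with the first inequality, this proves (7).

*The instance.* The leader has a vector $u^i\in U$ for each group $i$. Give the positive and negative literals of the $p$th variable in group $i$ the respective values

$$\tfrac12\big(u^i_p+2^{m-p}\pm u^i_{p-1}\big).$$

When $u^i=u^\sigma$, a literal that is true under $\sigma$ has value at least 1, and a false literal has value 0. For every clause, require that its literal values sum to at least 1.

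Set $\delta=1/(8kn8^m)$ and define

$$t_i=u^i_0+\delta W(u^i)\quad(i\le k),\qquad t_{k+1}=\sum_{i\le k}u^i_0.$$

These linear constraints define a polytope $X$ of polynomial size. It is nonempty, since we may take $u^i_m=1$ and all other $u^i_p=0$.

Apply Proposition 4 to $t$ with $T=(k+1)2^m$, $\gamma=\delta^2/2$ and

$$S_i=\{u_0^\sigma+\delta W(u^\sigma):\sigma\in\{\pm1\}^m\}\quad(i\le k),\qquad S_{k+1}=\mathbb Z\cap[-k2^m,k2^m].$$

*Correctness.* A satisfying assignment gives a point of $X$ with $t_i\in S_i$ for every $i$. The master then has negative value.

Conversely, suppose that $\Phi\le0$ at some point of $X$. By Proposition 4, each group has an assignment $\sigma^i$ for which

$$|a_i+\delta b_i|\le\delta^2,\qquad\text{where } a_i=u_0^i-u_0^{\sigma^i},\quad b_i=W(u^i)-W(u^{\sigma^i}).$$

Since $|b_i|\le2\cdot4^m$, we have $|a_i|\le3\cdot4^m\delta$. In particular, $|\sum_ia_i|<1/2$.

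The condition on $t_{k+1}$ places $\sum_ia_i$ within $\delta^2$ of an integer. That integer must be zero, so $|\sum_ia_i|\le\delta^2$. It follows that $\sum_ib_i\le(k+1)\delta$. Summing (7) over the groups gives

$$\sum_i\|u^i-u^{\sigma^i}\|_\infty\le(k+1)\delta+3k8^m\delta\le4k8^m\delta=\frac1{2n}.$$

Every literal that is false under $(\sigma^1,\dots,\sigma^k)$ thus has value at most $1/(2n)$. A clause has at most $n$ false literals, so its constraint forces it to contain a true one. The formula is satisfiable.

*Running time.* The master has $l=O(2^{n/k})$ blocks, and $L$ is polynomial in the formula length. Up to polynomial factors, building the master and running the supposed algorithm takes time $2^{n/k}+2^{(1-\epsilon/k)n}$. Since $k\ge2$, this contradicts SETH.

*The bilevel problem.* The data of block $j$ can be computed from $j$ in polynomial time, and hence by a Boolean circuit of polynomial size. Let $z$ be the vector of its wire values. Describe each gate by the usual linear inequalities, and restrict the input to $1\le j\le l$. These constraints involve $z$ alone and have exactly $l$ binary solutions. With $(g,h)=(w,v)$, problem (1) has the same value as the master just constructed. □

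Propositions 1 and 2 and Theorems 3, 5 and 6 give all entries of Table 1.

**Remarks:**

(*i*) For the polytope of Proposition 2, the worst-case number of convex pieces is exactly $\Theta(l^{d-1})$, because it has $2(d-1)$ vertices.

(*ii*) The two penalties of Example 1 separate in moderate dimensions. For $d=8$, the cube can require $\Omega(l^5)$ pieces, while the simplex needs $O(l^4)$. For $d=48$, the time exponent is at least 32 for the cube under SETH, and at most 25 for the simplex.

### 5.3 Hard Masters for Large Penalty Constants

Theorem 6 fixes the cube before choosing the instance, whereas [19] takes $M$ large relative to the data. We now show that increasing $M$ does not remove the difficulty from the interdiction master. That master needs an initial block, which we obtain from an initial leader decision.

**Proposition 7.** *Let $\kappa=\kappa([0,1]^{d-3})\ge3$. There is a family of interdiction instances with a pure integer follower, $d$ linking constraints, two integer upper-level variables and a specified initial decision, with the following property.*

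*For every $M>0$ and every choice among tied solutions, the method of [19], with zero tolerance and one artificial variable per row, reaches the same set of $l$ blocks. Under SETH, for any $\epsilon>0$ and any choice of $M$ computable in polynomial time, the resulting masters cannot be solved in time $l^{\kappa-1-\epsilon}\mathrm{poly}(L)$.*

*Proof.* Take the instance of Theorem 6 for $[0,1]^{d-3}$. Write $r^j=R-Nz^j$ and $\nu_j=vz^j$, so that

$$\Phi_j(x)=fx+\nu_j-\sum_i\max\{0,(Kx-r^j)_i\}.$$

Since $X$ is bounded, there are numbers $B$ and $C$ of polynomial length such that $B>fx+\nu_j$ and $C>B-\Phi_j(x)$ for all $j$ and all $x\in X$.

In the new instance, the leader chooses $x\in X$, $\beta\in\{0,1\}$ and $p\in\{1,\dots,l\}$, and minimizes the follower's value. The follower chooses $j\in\{0,\dots,l\}$. A response $j\ge1$ has value 1 and is subject to the $d$ rows

$$Kx-C\beta\mathbf 1\le r^j,\qquad B-fx-C\beta\le\nu_j,\qquad \pm C(p-j)\le Cl(1-\beta).$$

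Response 0 has value 0, and its right-hand sides are so large that it is always feasible. Encode these responses by a circuit as before. Start from any leader decision with $\beta=1$.

If $\beta=1$, response $p$ has no violation, and every other response $j\ge1$ has total violation at least $C$. Hence $p$ is the unique optimal response, with value 1. If $\beta=0$, response $j\ge1$ has total violation $B-\Phi_j(x)\in(0,C)$.

Suppose that the generated responses form a nonempty proper subset of $\{1,\dots,l\}$. The master maximizes their least total violation. It must therefore choose $\beta=1$ and a new index $p$. Its value is below the upper bound 1, so the method continues and generates response $p$.

After all $l$ responses have been generated, the master has value

$$1-M\Big(B-\min_{x\in X}\Phi(x)\Big).$$

This value determines $\min_X\Phi$ and so decides the formula. □

With a shared artificial variable, Proposition 1 solves every master of the same instances in time $l^{\lceil d/2\rceil+1}\mathrm{poly}(L)$.

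## 6 A Consequence for Voronoi Diagrams

Let $Q\subset\mathbb R^d$, with $d\ge2$, be a rational polytope containing the origin in its interior. It defines the distance $\max_{\pi\in Q}\pi^t(\tau-r)$ from a site $r$ to a point $\tau$. The cube $[-1,1]^d$ gives the $L_1$ distance. Different sets of nearest sites determine different faces of the Voronoi diagram.

**Corollary 8.** *Let $\kappa=\kappa(Q)$. There are sets of $n$ sites in which $\Omega(n^\kappa)$ different subsets occur as the set of nearest sites of some point. This persists under all sufficiently small perturbations of the sites.*

*In particular, in general position, a Voronoi diagram can have:*

1. *$\Omega(n^{d-1})$ faces for a suitable fixed polyhedral distance in $\mathbb R^d$, for every $d\ge3$;*
2. *$\Omega(n^5)$ faces for $L_1$ in $\mathbb R^8$;*
3. *$\Omega(n^{\kappa_d})$ faces for $L_1$ in $\mathbb R^d$, where $\kappa_d=d-(2+o(1))d/\log_2d$.*

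*Proof.* The proof of Proposition 4 does not use $Q\subseteq\mathbb R^d_+$. Apply it with $S_i=\{1,\dots,q\}$, $T=q$ and $\gamma=1/8$, where $q=\lfloor n/\kappa\rfloor-1$.

Since the origin is interior, $H_i(0)>0$. By increasing the multiples of $H_i$, we can give all blocks the same value $c_j(0)=\nu$. Write $c_j(\pi)=\nu+\pi^tr^j$ and take the points $r^j$ as sites, adding distant sites to reach $n$. Then $\Phi_j(t)$ equals $ft+\nu$ minus the distance from $r^j$ to $Kt$.

Fix $s\in\{1,\dots,q-1\}^\kappa$ and consider the box $\prod_i[s_i,s_i+\frac12]$. For each $i$, select the block of the pair $(s_i,s_i+1)$. By (6), its function is negative on the face $t_i=s_i$ and positive on the opposite face. All unselected blocks are negative throughout the box.

The Poincaré–Miranda theorem states that continuous functions with these opposite signs on opposite faces have a common zero in the box. At such a zero $t$, the selected sites are exactly the nearest sites of $Kt$. This gives $(q-1)^\kappa$ different subsets.

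All sign conditions are strict on compact sets, so they survive small perturbations. The three special cases follow from Proposition 2 and Theorem 3. □

## 7 Conclusions

Identical KKT blocks do not make the master problem much easier in the worst case. With $d$ linking constraints, the master can have $\Omega(l^{d-1})$ convex pieces. Under SETH, the time exponent of enumeration is within an additive constant of the best possible. For pure integer followers, a shared artificial variable reduces the exponent to about $d/2$, while one artificial variable per row leaves it at $(1-o(1))d$. This comparison concerns the cost of one master problem; we make no claim about which penalty needs fewer iterations.

Two questions remain. The first is to close the additive gaps in the first and last rows of Table 1. The second is whether the slicing depth always determines the exponent of the number of convex pieces. It does for simplices and for the polytopes of Proposition 2. For cubes, Theorem 3 gives the limit of our construction, but our upper bound on the number of pieces is only $O(l^d)$.
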